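# Sampling Complexity of Adaptive Hierarchical Sensing with Sign, Real, and Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many measurements the sensing tree of adaptive hierarchical sensing ($K$-AHS) needs to approximate an arbitrary $N$-dimensional signal within a constant factor of its best $k$-term approximation. Compressed Sensing (CS) gives this guarantee with $\mathcal O(k\log(N/k))$ measurements. In a sensing tree, large coefficients can cancel within a sum, and real weights have been proposed as a remedy. We show that they are only a partial remedy. The sampling complexity is $\Theta(k\log(N/k)+\min\{N,k^2\})$ with weights $\pm1$, and $\Theta(k\log(N/k)+\min\{N,k^{4/3}\})$ with arbitrary real weights. The lower bounds hold for every distribution of weights, every traversal strategy, and every reconstruction method. The dependence on the failure probability is also determined. If the guarantee is required in mean square, real weights need more than $N/8$ measurements, even for $k=2$. Complex weights remove the obstruction: with them, the mean squared error of $K$-AHS is at most $1+64k/K$ times the squared error of the best $k$-term approximation, for every signal and every $k\le K/2$.

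## I. Introduction

Compressed Sensing (CS) owes much of its usefulness to the fact that signals need not be exactly sparse. For any fixed signal, $\mathcal O(k\log(N/k))$ random measurements yield, with high probability, a reconstruction whose error is within a constant factor of the best $k$-term approximation error [1], [2]. This property is called instance optimality. It involves no signal model, and it is therefore a natural standard for comparing sampling schemes.

Schütze et al. proposed $K$-AHS, which measures sums of coefficients along a binary tree and refines the $K$ largest sums of each level [3]. It takes at most $2K\log_2(N/K)$ measurements, needs no optimization for reconstruction, and performs well on natural images. Their guarantee, however, assumes that no subset of the significant coefficients has a small sum. For power law signals they derive only that the largest coefficient is found, if the decay is fast enough. They suggest real weights in the sums as a way to reduce cancellation. This leads to the question we answer here: *which weights, if any, give the sensing tree the guarantee of CS at the cost of CS?*

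Malloy and Nowak proposed Compressive Adaptive Sense and Search, an earlier bisection procedure with the same selection rule, and analyzed it for exactly sparse signals under measurement noise [4]. They note that their bound requires about $k^2$ measurements to recover the entire support when coefficients have both signs. This observation concerns one procedure with unweighted sums. It leaves open what other weights or traversals can achieve.

Nakos and Song obtained a non-adaptive instance optimal scheme from a forest of interval trees with Gaussian weights [5]. Their scheme takes medians over repeated hashings on each level, and it uses further sketches for tail estimation, pruning, and coefficient estimation. Fischer and Nakos obtained faster decoding by hypergraph peeling [6]. Our upper bounds use two ideas from these papers: continuous weights make cancellation unlikely, and a coefficient may be lost with a probability inversely proportional to its energy. Our variance computations are the usual ones for hashing with random signs [7], [8]. None of these works treats a single tree with one measurement per node.

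Indyk et al. [9] and Nakos et al. [10] showed that $\mathcal O(k\log\log(N/k))$ adaptive measurements suffice when sensing vectors can be chosen freely. We do not improve on such bounds. Our subject is the fixed collection of $2N-1$ sensing vectors of a tree, for which we know of no earlier instance optimality result.

### A. Contribution and Structure of this Article

Table I summarizes our answer. The exponents have a simple explanation. Among about $K$ sums, about $k^2/K$ pairs of significant coefficients collide. If a weight has $d$ continuous degrees of freedom, a colliding pair whose loss would matter cancels down to the level of the background with probability about $K^{-d/2}$. This suggests $K\approx k^{4/(d+2)}$. We prove that this value suffices and that no choice of weights does better.

**Table I.** Measurements needed for instance optimality of order $k$, where $2\le k\le N/64$.

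| Weights | With probability $3/4$ | In mean square |
|---|---|---|
| $\pm1$ | $\Theta(k\log(N/k)+\min\{N,k^2\})$ | $\Theta(N)$ |
| real | $\Theta(k\log(N/k)+\min\{N,k^{4/3}\})$ | $\Theta(N)$ |
| complex | $\mathcal O(k\log(N/k))$ | $\mathcal O(k\log(N/k))$ |

Section II describes weighted sensing trees. Section III bounds the error of $K$-AHS for arbitrary signals and applies the bound to the power law model. Section IV proves lower bounds for all algorithms that use a sensing tree. Section V combines the two directions.

## II. The Weighted $K$-AHS Algorithm

### A. Prerequisite

Let $N$ be a power of $2$, and let $\mathbf a=\mathbf\Psi\mathbf x\in\mathbb R^N$ be the coefficient vector of the signal $\mathbf x$. We measure errors on $\mathbf a$. For orthogonal $\mathbf\Psi$ they equal the errors on $\mathbf x$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base $2$, and $c,c_1,c_2,c_3$ are positive absolute constants.

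Let $H$ be a set of indices of $k$ coefficients of largest magnitude. The best $k$-term approximation error $\sigma_k$ is given by $\sigma_k^2=\sum_{j\notin H}a_j^2$. A randomized scheme with output $\hat{\mathbf a}$ is called *$(k,t,\delta)$-accurate* if

$$\Pr\big[\|\mathbf a-\hat{\mathbf a}\|>t\sigma_k\big]\le\delta\qquad\text{for every }\mathbf a\in\mathbb R^N. \tag{1}$$

We call the event in (1) a *failure*.

### B. Sensing Tree

A sensing tree is a perfect binary tree with $N$ leaves, together with a bijection between leaves and indices, and non-zero weights $w_1,\dots,w_N$. Level $l$ has $B_l=N2^{-l}$ nodes, so the leaves form level $0$. If $I_v$ is the set of indices below node $v$, the measurement of $v$ is

$$y_v=\sum_{i\in I_v}w_ia_i .$$

This includes the weighted sums of [3], where weights are attached to edges. Indeed, let $w_i$ be the product of the edge weights from the root to leaf $i$. Then the two measurements of a node differ by a known non-zero factor.

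A tree has *type* $d=0$, $1$, or $2$ if its weights lie in $\{-1,1\}$, $\mathbb R$, or $\mathbb C$, respectively. The unweighted tree has type $0$. We count one measurement per node. A complex measurement can be realized by two real ones.

A *tree scheme* draws a tree from any distribution that does not depend on the signal. It then measures at most $M$ nodes, chosen by any adaptive randomized rule, and outputs any estimate. All rules are assumed to be measurable.

For the upper bounds we use the *standard tree* of type $d$. Its bijection is uniformly random. Its weights are independent of each other and of the bijection, and they are uniform on

$$\{-1,1\},\qquad\{w\in\mathbb R:1\le|w|\le2\},\qquad\{w\in\mathbb C:1\le|w|\le2\}$$

for $d=0,1,2$, respectively. In all three cases

$$1\le|w|\le2,\qquad \mathbb Ew=0,\qquad \mathbb E|w|^2\le\tfrac52,\qquad \Pr[|w-\zeta|\le r]\le r^d \tag{2}$$

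for all $\zeta\in\mathbb C$ and $r\ge0$. A power with exponent $0$ is always read as $1$.

### C. Sensing Procedure

Let $1\le K<N/4$. The procedure starts by measuring all nodes of level $L=\log N-\lfloor\log K\rfloor-2$, for which

$$2K<B_L\le4K. \tag{3}$$

For $l=L,\dots,1$, the $K_l$ measured nodes of level $l$ with the largest $|y_v|$ are the *winners*, with ties broken arbitrarily. The children of the winners are measured next. Finally, $\hat a_i=y_i/w_i=a_i$ for each measured leaf $i$, and $\hat a_i=0$ otherwise.

$K$-AHS is the case $K_l=K$. For $K\ge64k$ we also use *tapered* $K$-AHS, with

$$K_l=\max\big\{64k,\lceil2^{-(L-l)/2}K\rceil\big\}.$$

Index $i$ is *lost at level $l$* if its ancestor on that level is measured but is not a winner. The squared error is the total energy of the lost coefficients.

### D. Sampling Complexity

The procedure takes $M=B_L+2\sum_{l=1}^LK_l$ measurements. For $K$-AHS this is at most $2K\log(N/K)$ [3, Theorem 1]. For the tapered variant we have $K_l\le64k+2^{-(L-l)/2}K$, and summing the geometric series gives

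$$M\le11K+128k\log(N/k). \tag{4}$$

## III. Sensing Quality

### A. Probability of Losing a Coefficient

Since the weights are bounded away from zero, a coefficient can only be cancelled if the rest of its sum has comparable magnitude. The probability bound for this halves from one level to the next. For that reason the depth of the tree will not enter our error bounds.

**Lemma 1.** *Consider the standard tree of type $d$ and a level $1\le l\le L$ with $K_l\ge2k$. Let $i\in H$ satisfy $a_i\ne0$ and $\eta:=\sigma_k^2/(K_la_i^2)\le1/64$. Then*

$$\Pr[i\text{ is lost at level }l]\le\frac{k+10\sigma_k^2/a_i^2}{B_l}\,(50\eta)^{d/2}.$$

*Proof:* Let $v$ be the ancestor of $i$ on level $l$. For each node $u$ of this level let $\tilde y_u=\sum_{j\in I_u\setminus H}w_ja_j$, and define

$$T=\Big(\frac2{K_l}\sum_{u\ne v}|\tilde y_u|^2\Big)^{1/2},\qquad r=y_v-w_ia_i .$$

If $i$ is lost at level $l$, then $K_l$ other nodes satisfy $|y_u|\ge|y_v|$. At least $K_l/2$ of them contain no index of $H$, and for these $y_u=\tilde y_u$. Hence $|y_v|\le T$. Since $|w_i|\ge1$, one of the following events occurs:

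$$E_1=\{T>|a_i|/2\},\qquad E_2=\{|y_v|\le T,\ |r|\ge|a_i|/2\}.$$

Write $j\sim j'$ if the indices $j\ne j'$ share a node of level $l$. This has probability at most $1/B_l$.

We first bound $E_1$. Expanding the squares gives $\sum_u|\tilde y_u|^2\le4\sigma_k^2+X$, where

$$X=2\sum_{j<j',\ j,j'\notin H}\mathbf 1[j\sim j']\,a_ja_{j'}\operatorname{Re}(w_j\overline{w_{j'}}).$$

The weights are independent and centered, so distinct terms of $X$ are orthogonal. Thus

$$\mathbb EX^2\le4\cdot\frac{25}4\cdot\frac{\sigma_k^4}{2B_l}=\frac{25\sigma_k^4}{2B_l}.$$

On $E_1$ we have $\sum_u|\tilde y_u|^2>K_la_i^2/8$. As $4\sigma_k^2\le K_la_i^2/16$, it follows that $X>K_la_i^2/16$. Chebyshev's inequality and $\eta\le1/64$ give

$$\Pr[E_1]\le\frac{3200\eta^2}{B_l}\le\frac{50\eta}{B_l}\le\frac{(50\eta)^{d/2}}{B_l}. \tag{5}$$

We now bound $E_2$. Condition on the bijection. Then $w_i$, $r$, and $T$ are independent, because they depend on disjoint sets of weights. By (2), given $r$ and $T$, the probability of $|w_ia_i+r|\le T$ is at most $(T/|a_i|)^d$. The conditional mean of $T^2/a_i^2$ is at most $5\eta$ for every bijection. Since $d\le2$, Jensen's inequality yields

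$$\Pr[E_2]\le(5\eta)^{d/2}\,\Pr[|r|\ge|a_i|/2]. \tag{6}$$

We have $r=\tilde y_v$ unless $I_v$ contains another index of $H$. Moreover, $\mathbb E|\tilde y_v|^2\le5\sigma_k^2/(2B_l)$. Therefore

$$\Pr[|r|\ge|a_i|/2]\le\frac{k-1+10\sigma_k^2/a_i^2}{B_l}.$$

Inserting this into (6) and adding (5) proves the claim. ∎

### B. Mean Error

**Theorem 1.** *Let $d\in\{1,2\}$ and $2k\le K<N/4$. For every signal, $K$-AHS on the standard tree of type $d$ satisfies*

$$\mathbb E\sum_{i\in H}|a_i-\hat a_i|^d\le k\left(\frac{64\sigma_k^2}K\right)^{d/2}. \tag{7}$$

*In particular, with complex weights,*

$$\mathbb E\|\mathbf a-\hat{\mathbf a}\|^2\le\Big(1+\frac{64k}K\Big)\sigma_k^2. \tag{8}$$

*Proof:* We show that each $i\in H$ contributes at most $(64\sigma_k^2/K)^{d/2}$ to (7). This is clear if $a_i^2\le64\sigma_k^2/K$. Otherwise Lemma 1 applies on all levels, with $\eta=\sigma_k^2/(Ka_i^2)$. By (3), $\sum_{l=1}^L1/B_l\le1/K$. Hence

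$$\Pr[i\text{ is lost}]\le\Big(\frac kK+10\eta\Big)(50\eta)^{d/2}\le(50\eta)^{d/2},$$

and $i$ contributes at most $(50\sigma_k^2/K)^{d/2}$. For (8), note that the indices outside $H$ add at most $\sigma_k^2$ to the squared error. ∎

*1) Application of Theorem 1 to the Power Law Model:* Suppose that the $n$-th largest magnitude is $Rn^{-\alpha}$, with $\alpha>1/2$. Then $\sigma_k^2\le R^2k^{1-2\alpha}/(2\alpha-1)$. For complex weights and even $K$, taking $k=K/2$ in (8) gives

$$\mathbb E\|\mathbf a-\hat{\mathbf a}\|^2\le\frac{33R^2}{2\alpha-1}\Big(\frac K2\Big)^{1-2\alpha}.$$

Every $2K$-term approximation has squared error at least $2KR^2(4K)^{-2\alpha}$. So $K$-AHS attains the optimal order in $K$ for all $\alpha>1/2$, whatever the signs and positions of the coefficients. In comparison, the dimension-independent guarantee of [3] covers the single largest coefficient, for $\alpha$ above about $1.73$.

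*2) Application of Theorem 1 to the $\ell_1$ Error:* Let $\tau_k=\sum_{j\notin H}|a_j|$. Coefficients beyond rank $2k$ have magnitude at most $\tau_k/k$, so $\sigma_{2k}^2\le\tau_k^2/k$. For real weights and $K\ge4k$, applying (7) with $2k$ in place of $k$ gives

$$\mathbb E\|\mathbf a-\hat{\mathbf a}\|_1\le\big(1+16\sqrt{k/K}\big)\tau_k .$$

Thus real weights suffice for instance optimality in $\ell_1$ with $K=\mathcal O(k)$.

### C. Failure Probability

**Theorem 2.** *Let $d\in\{0,1,2\}$, $t\ge2$, and $64k\le K<N/4$. For every signal, both $K$-AHS and its tapered variant on the standard tree of type $d$ satisfy*

$$\Pr\big[\|\mathbf a-\hat{\mathbf a}\|>t\sigma_k\big]\le19\,\frac{k^2}K\left(\frac{10}{t\sqrt K}\right)^d. \tag{9}$$

*Proof:* Call $i\in H$ *large* if $a_i^2>t^2\sigma_k^2/(4k)$. For a large index, $\sigma_k^2/a_i^2\le k$, so Lemma 1 applies on all levels. With $j=L-l$ we have $B_l>2^{j+1}K$ and $K_l\ge2^{-j/2}K$. Hence

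$$\Pr[i\text{ is lost}]\le\frac{11k}{2K}\left(\frac{50\sigma_k^2}{Ka_i^2}\right)^{d/2}\sum_{j\ge0}2^{-j+jd/4}\le\frac{19k}K\left(\frac{50\sigma_k^2}{Ka_i^2}\right)^{d/2}. \tag{10}$$

Let $D$ be the set of large indices that are lost. All other indices contribute at most $\sigma_k^2+t^2\sigma_k^2/4\le t^2\sigma_k^2/2$ to the squared error. A failure therefore implies $\sum_{i\in D}a_i^2>t^2\sigma_k^2/2$, and in particular $D\ne\emptyset$. If $d=0$ or $\sigma_k=0$, a union bound over (10) proves (9).

Otherwise $d\in\{1,2\}$, and a failure implies

$$\sum_{i\in D}|a_i|^d\ge\Big(\sum_{i\in D}a_i^2\Big)^{d/2}>\Big(\frac{t^2\sigma_k^2}2\Big)^{d/2}.$$

By (10), the left hand side has mean at most $19(k^2/K)(50\sigma_k^2/K)^{d/2}$. Markov's inequality gives (9). ∎

## IV. Limits of the Sensing Tree

### A. Block Schemes

We prove the main lower bound for a more powerful kind of algorithm. A *block scheme* draws a tree and receives the measurements of all $B$ nodes of one fixed level. We call their index sets *blocks*. Each block has size $n=N/B$. The scheme may then adaptively *open* at most $B/2$ blocks, which reveals all coefficients in them. Finally, it outputs any estimate.

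A block scheme can simulate every tree scheme with $M\le B/2$. Indeed, a node on or above the block level is a union of blocks, and a node below it lies within a single block.

If $B\ge B_L$, a block scheme can also simulate $K$-AHS. It opens the blocks below the $K<B_L/2$ initial winners. This remains true for any other rule of selecting the winners.

### B. Cost of Cancellation

**Theorem 3.** *Let $k\ge2$, $t\ge2$, $\delta\le1/2$, $B\ge4k$, and $n\ge4$. If $d=2$, assume in addition that $n\ge10^4t^2B$. Every $(k,t,\delta)$-accurate block scheme of type $d$ satisfies*

$$\delta\ge c\,\frac{k^2}B\left(\frac1{t\sqrt B}\right)^d. \tag{11}$$

We use spikes on a Gaussian background, as is common in lower bounds for sparse recovery [11]. Starting from a signal on which the scheme succeeds, we insert two nearly cancelling spikes into an unopened block. A small shift of the background then makes the cancellation exact.

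*Proof:* Set $A=8t\sqrt B$ and $\rho=k/(16N)$. Let $g$ be uniform on $\{-A,A\}$ if $d\in\{0,2\}$, and let $g\sim\mathcal N(0,A^2)$ if $d=1$. We draw $\mathbf a=\mathbf z+\mathbf s$, with all entries of $\mathbf z$ and $\mathbf s$ independent. Here $z_i\sim\mathcal N(0,1/n)$, while $s_i$ is a copy of $g$ with probability $\rho$ and is zero otherwise. By averaging, we can fix the tree and all other random choices of the scheme so that it fails on this random signal with probability at most $\delta$.

*Step 1: Successful signals.* Let $G$ be the event that $\|\mathbf z\|\le3\sqrt B$, that $\|\mathbf s\|_0\le k-2$, and that the scheme does not fail. Since $\mathbb E\|\mathbf z\|^2=B$ and $\mathbb E\|\mathbf s\|_0=k/16$, Markov's inequality gives

$$\Pr[G]\ge1-\tfrac19-\tfrac18-\tfrac12>\tfrac14 .$$

On $G$, the error is at most $t\sigma_k\le t\|\mathbf z\|\le3t\sqrt B$.

For a block $b$, let $G_b$ be the event that $G$ holds, $\mathbf s$ vanishes on $b$, and $b$ is not opened. On $G$, at least $B/2-k\ge B/4$ blocks have these properties. Hence

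$$\sum_b\Pr[G_b]\ge B/16. \tag{12}$$

*Step 2: Nearly cancelling pairs.* Let $P_b$ be the orthogonal projection of $\mathbb R^N$ onto the span of the real and imaginary parts of $\sum_{i\in b}w_i\mathbf e_i$, where the $\mathbf e_i$ are the standard basis vectors. A vector has measurement zero on $b$ exactly if $P_b$ maps it to zero. Let $U_b$ be the set of vectors $\mathbf u$ supported in $b$ with

$$\|\mathbf u\|_0=2,\qquad\|\mathbf u\|\ge A,\qquad n\|P_b\mathbf u\|^2\le1 .$$

Let $\nu_b$ be the distribution of the part of $\mathbf s$ in $b$. We claim that

$$\frac{\nu_b(U_b)}{\nu_b(\{\mathbf 0\})}\ge c_1\frac{k^2}{B^2}A^{-d}. \tag{13}$$

For $i<j$ in $b$, put $p_{ij}=\Pr[g\mathbf e_i+g'\mathbf e_j\in U_b]$, where $g'$ is an independent copy of $g$. The left hand side of (13) equals $(\rho/(1-\rho))^2\sum_{i<j}p_{ij}$. Since $\rho n=k/(16B)$, it suffices to show that $\sum_{i<j}p_{ij}\ge c_2n^2A^{-d}$.

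To handle arbitrary weights, we normalize them by setting $\mathbf v_i=\sqrt n\,P_b\mathbf e_i$. The last condition defining $U_b$ then reads $\|g\mathbf v_i+g'\mathbf v_j\|\le1$. We have $\sum_{i\in b}\|\mathbf v_i\|^2=n\operatorname{rank}P_b\le2n$. So the set $J=\{i\in b:\|\mathbf v_i\|\le2\}$ has at least $n/2$ elements.

- **Case $d=0$.** We have $w_ig+w_jg'=0$ with probability $1/2$. Thus $p_{ij}\ge1/2$ for all pairs.

- **Case $d=1$.** The $\mathbf v_i$ lie on a line through the origin, and we regard them as numbers $v_i$. For $i<j$ in $J$, write $(v_i,v_j)=\lambda\theta$, with a unit vector $\theta\in\mathbb R^2$ and $0\le\lambda\le3$. The components of $(g,g')$ along $\theta$ and perpendicular to $\theta$ are independent $\mathcal N(0,A^2)$ variables. If the first has magnitude at most $1/3$ and the second has magnitude at least $A$, the pair almost surely lies in $U_b$. Since $A\ge1$, this gives $p_{ij}\ge c_3/A$. As $n\ge4$, the set $J$ contains at least $n^2/16$ pairs.

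- **Case $d=2$.** The $\mathbf v_i$ with $i\in J$ lie in a planar square of side $4$. Divide it into a grid of $Q=\lceil4\sqrt2A\rceil^2\le36A^2$ cells of diameter at most $1/A$. The assumption on $n$ gives $|J|\ge2Q$. By the Cauchy–Schwarz inequality, the number of pairs that share a cell is at least
$$\frac{|J|^2}{2Q}-\frac{|J|}2\ge\frac{|J|^2}{4Q}\ge\frac{n^2}{16Q}.$$
Such a pair lies in $U_b$ whenever $g'=-g$, so $p_{ij}\ge1/2$.

This proves (13) in all three cases.

*Step 3: Turning success into failure.* Let $F_b$ be the event that $\|\mathbf z\|\le4\sqrt B$ and $\|\mathbf s\|_0\le k$, and that $\mathbf a-\hat{\mathbf a}$ has norm greater than $4t\sqrt B$ on $b$ and norm at most $4t\sqrt B$ outside $b$. Each $F_b$ implies failure, since $\sigma_k\le\|\mathbf z\|$. The two conditions on the error make the events $F_b$ pairwise disjoint.

Take $(\mathbf z,\mathbf s)\in G_b$ and $\mathbf u\in U_b$. We claim that

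$$(\mathbf z-P_b\mathbf u,\ \mathbf s+\mathbf u)\in F_b. \tag{14}$$

The signal changes by $\mathbf u-P_b\mathbf u$. This vector is supported in $b$ and changes no block measurement. Since $b$ was not opened, the scheme runs as before and returns the same estimate. The error outside $b$ is therefore still at most $3t\sqrt B$. The error on $b$ is at least $A-1-3t\sqrt B>4t\sqrt B$. Finally, $\|\mathbf z-P_b\mathbf u\|\le4\sqrt B$ and $\|\mathbf s+\mathbf u\|_0\le k$. This proves (14).

*Step 4: Comparing probabilities.* Let $\gamma$ be the distribution of $\mathbf z$. For a measurable set $S$ and a vector $\mathbf h$ with $n\|\mathbf h\|^2\le1$,

$$\frac{\gamma(S+\mathbf h)+\gamma(S-\mathbf h)}2=e^{-n\|\mathbf h\|^2/2}\int_S\cosh\big(n\langle\mathbf z,\mathbf h\rangle\big)\,d\gamma(\mathbf z)\ge e^{-1/2}\gamma(S). \tag{15}$$

Let $\nu_b'$ be the distribution of the part of $\mathbf s$ outside $b$. For $\mathbf s$ vanishing on $b$, put $S_{\mathbf s}=\{\mathbf z:(\mathbf z,\mathbf s)\in G_b\}$. Both $U_b$ and $\nu_b$ are invariant under $\mathbf u\mapsto-\mathbf u$. Hence (14) and (15) give

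$$\begin{aligned}\Pr[F_b]&\ge\int\!\!\int_{U_b}\gamma(S_{\mathbf s}-P_b\mathbf u)\,d\nu_b(\mathbf u)\,d\nu_b'(\mathbf s)\\&\ge e^{-1/2}\,\nu_b(U_b)\int\gamma(S_{\mathbf s})\,d\nu_b'(\mathbf s)=e^{-1/2}\frac{\nu_b(U_b)}{\nu_b(\{\mathbf 0\})}\Pr[G_b].\end{aligned}$$

Summing over the disjoint events $F_b$, and using (12) and (13), we obtain

$$\delta\ge e^{-1/2}c_1\frac{k^2}{B^2}A^{-d}\cdot\frac B{16},$$

which proves (11). ∎

*Application of Theorem 3 to Phase-Only Weights:* Suppose that $d=2$ and all weights have modulus $1$. Within a block, $\mathbf v_i$ is a fixed linear image of $(\operatorname{Re}w_i,\operatorname{Im}w_i)$. The $\mathbf v_i$ therefore lie on an ellipse, possibly a degenerate one. An ellipse consists of at most four arcs that are monotone in both coordinates, so it meets only $\mathcal O(A)$ cells of the grid. Counting only these cells in Step 2 gives (11) with exponent $1$ in place of $2$. For large $N$, random phases alone are thus subject to the same cancellation bound as real weights.

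### C. Cost of Localization

A real measurement could in principle reveal the position of a coefficient through its weight. The next theorem shows that the logarithmic factor is nevertheless necessary.

**Theorem 4.** *Let $2\le k\le N/64$ and $\delta\le1/4$. Every $(k,t,\delta)$-accurate tree scheme with real weights satisfies $M\ge\frac k{12}\log(N/k)$.*

*Proof:* The scheme recovers each $k$-sparse signal exactly with probability at least $3/4$. Draw distinct indices $i_1,\dots,i_k$ uniformly at random. Let $g_j=\pm e^{\xi_j}$, with independent uniform signs and independent $\xi_j$ uniform on $[-R,R]$. Define $k$-sparse signals $\mathbf a$ and $\mathbf a'$ by $a_{i_j}=g_j$ and $a'_{i_j}=g_j/w_{i_j}$.

For a fixed tree, the distributions of $\mathbf a$ and $\mathbf a'$ have total variation distance at most $\min\{1,\,k\max_i|\ln|w_i||/(2R)\}$. By dominated convergence, the mean of this distance over the tree tends to zero as $R\to\infty$. So the scheme recovers $\mathbf a'$ with probability at least $3/4-o(1)$. On $\mathbf a'$, the measurements are $y_v=\sum_{j:\,i_j\in I_v}g_j$.

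Consider the level with $B$ blocks, where $8k\le B<16k$, and let $n=N/B\ge4$. Call $i_j$ *isolated* if its block contains none of the other chosen indices. Each $i_j$ is isolated with probability at least $7/8$. By Markov's inequality, at least $k/2$ of them are isolated with probability at least $3/4$.

Condition on the random choices of the scheme, on all $g_j$, on the block of each $i_j$, and on the indices that are not isolated. If $m$ indices are isolated, then $n^m$ equally likely signals remain. Each node now has at most two possible measurement values, so the scheme has at most $2^M$ possible outputs. Letting $R\to\infty$, we obtain

$$\tfrac34\le\tfrac14+2^Mn^{-k/2}.$$

Hence $M\ge\frac k2\log n-1\ge\frac k4\log n$. Finally, $\log n\ge\log(N/k)-4\ge\frac13\log(N/k)$. ∎

## V. Results

### A. Instance Optimality in Probability

**Theorem 5.** *Let $k\ge2$, $t\ge2$, and $0<\delta\le1/4$, and set*

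$$\Lambda_d=\left(\frac{k^2}{\delta\,t^d}\right)^{2/(d+2)}.$$

*The following statements hold with absolute constants.*

*(a) Let $d\in\{0,1,2\}$. The smallest $K$ such that, for every $N>4K$, some distribution of trees of type $d$ makes $K$-AHS $(k,t,\delta)$-accurate is*

$$\Theta(k+\Lambda_d).$$

*(b) Let $d\in\{0,1\}$ and $N\ge64k$. The smallest number of measurements of a $(k,t,\delta)$-accurate tree scheme of type $d$ is*

$$\Theta\big(k\log(N/k)+\min\{N,\Lambda_d\}\big).$$

For fixed $t$ and $\delta$, the quantities $\Lambda_0$, $\Lambda_1$, and $\Lambda_2$ have the orders $k^2$, $k^{4/3}$, and $k$.

*Proof:* For the upper bounds, take $K=\lceil64k+44\Lambda_d\rceil$. Since $19\cdot10^d\le44^{1+d/2}$, the right hand side of (9) is at most $\delta$. This gives the upper bound in (a). If $K<N/4$, the tapered variant and (4) give the upper bound in (b). Otherwise we measure all leaves, at a cost of $N=\min\{N,4K\}=\mathcal O(k+\min\{N,\Lambda_d\})$.

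For the lower bounds, note that (11) implies $B=\Omega(\Lambda_d)$.

In (a), we have $2K\ge k$, because the output has at most $2K$ non-zero entries and $k$-sparse signals must be recoverable. Thus $B=4B_L$ satisfies $4k\le B\le16K$. For sufficiently large $N$, Theorem 3 applies to the block scheme that simulates $K$-AHS. It gives $K=\Omega(\Lambda_d)$.

In (b), Theorem 4 gives $M\ge\frac k{12}\log(N/k)\ge k/2$. Let $B$ be the smallest power of $2$ with $B\ge\max\{2M,4k\}$, so that $B<16M$. If $B>N/4$, then $M>N/64$. Otherwise Theorem 3 applies and gives $M=\Omega(\Lambda_d)$. ∎

### B. Instance Optimality in Mean Square

**Theorem 6.** *Let $k\ge2$ and $N\ge16k$, and consider the guarantee*

$$\mathbb E\|\mathbf a-\hat{\mathbf a}\|^2\le C\sigma_k^2\qquad\text{for every }\mathbf a\in\mathbb R^N. \tag{16}$$

*With complex weights, $K$-AHS achieves (16) with $C=33$ and at most $4k\log(N/(2k))$ measurements. With real weights, every tree scheme that achieves (16) has $M>N/8$, however large the finite constant $C$ is.*

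*Proof:* The first statement is (8) with $K=2k$. For the second, (16) and Markov's inequality show that the scheme is $(k,t,C/t^2)$-accurate for every $t>0$. If $M\le N/8$, Theorem 3 applies with $d=1$ and $B=N/4$. It gives $C/t^2\ge ck^2B^{-3/2}/t$ for all sufficiently large $t$, which is impossible. ∎

## VI. Conclusion and Discussion

In this paper, we have determined the cost of cancellation in a sensing tree. Passing from signs to continuous real weights lowers it from $k^2$ to $k^{4/3}$. No tuning of real weights, leaf order, traversal, or reconstruction lowers it further. For example, at $k\approx\sqrt N$, a tree with signs needs $\Theta(N)$ measurements and a real tree needs $\Theta(N^{2/3})$, whereas a complex tree needs only $\mathcal O(\sqrt N\log N)$. Complex weights double the number of real measurements per node. They leave the selection rule and the direct reconstruction of $K$-AHS intact.

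The lower bounds concern guarantees for all signals. They do not conflict with the image experiments of [3], and they do not exclude that trained real weights help on a particular class of signals. As in [3], we have assumed noise-free measurements. We have not optimized the numerical constants. For complex weights, Theorem 5 determines the required order of $K$, but it does not decide whether a different traversal can reduce the factor $\log(N/k)$.
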